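# Node Recovery with One-Bit Shares: The Start-Up Cost of an Exact Privacy Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the secret sharing method for network consensus of Zhang, Ohlson Timoudas and Dahleh, an agent sends one real share to each of its $n$ neighbors in every round. Any $p$ shares should hide its state, and any $p+1$ rebuild it at once. We study how far these shares can be shortened when the agent takes in one arbitrary private bit per round, indefinitely, and its neighbors keep what they receive. With perfect privacy and immediate recovery, one bit per link and round is enough, provided that the links are first preloaded with some bits. Every linear encoder needs a preload of at least $n-p-1$ bits. For $p=1$, every encoder, linear or not, needs at least $n-1-2\log_2 n$ bits. Known bounds on share size give only about $\log_2 n$. We construct linear encoders with preload $n-2$ for $p=1$, and $O((n-p)\log(p+1))$ for general $p$. The linear lower bound extends to every finite field and is exact for $p=1$.

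## I. Introduction

Small networked devices collect sensitive data, fail without warning, and communicate over slow links. A backup kept by the neighbors of such a device should be private, up to date and cheap to maintain.

Zhang, Ohlson Timoudas and Dahleh [1], building on [2], express the first two requirements by the *exact privacy degree*. In every round, the messages from an agent to any $p$ neighbors must hide its state, while its messages to any $p+1$ neighbors must determine it. Their consensus algorithm uses Shamir's scheme [3] over the reals, so a share is no longer than the state. Their argument for this property does not depend on the trajectory of the state.

On digital links the third requirement becomes a constraint. Without privacy, average consensus is possible with one bit per link and round [4]. In dynamic consensus [5], the agents also receive new measurements throughout the run. This raises the question of whether an exact privacy degree can be maintained at one bit per round for a state that keeps changing.

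The known limits concern a secret that is given in advance. A share cannot be shorter than the secret [6]. Sharing one bit with $1\le p\le n-2$ takes shares of $\log_2 n-O(1)$ bits, by results of Kilian and Nisan (see [7]) and of Bogdanov, Guo and Komargodski [8]. Binary shares become possible if the thresholds for privacy and recovery are separated [9]. Long secrets can be shared in blocks without overhead, but a block cannot be rebuilt until it has been transmitted. In on-line and evolving secret sharing [10], [11], the parties arrive over time and the secret is fixed. In [12], all parties see the input stream.

In this paper, we show that one bit per round suffices after a start-up transmission, which we call the *preload*, and we bound its length. For $1\le p\le n-2$, the least preload $B$ of a binary linear encoder that runs indefinitely satisfies
$$
n-p-1\;\le\; B\;\le\; 2(n-p)\lceil\log_2(2p+1)\rceil ,
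$$
and $B=n-2$ for $p=1$ (Theorem 1). For $p=1$, nonlinear encoders can save at most $2\log_2 n$ bits (Theorem 2). A linear encoder with $p=1$ needs $\Omega(n)$ bits even if it runs for only $n^5$ rounds (Proposition 1).

When $n-p=\Omega(n)$, these lower bounds are exponentially larger than those implied by [7], [8]. The cause is the requirement in [1] that a node can be rebuilt at every moment: with a logarithmic recovery delay, no preload is needed. Our constructions use Shamir's scheme with time shifts as keys. Sharing by shifts and additions appears in [13], and sharing over polynomial rings in [11]. We arrange the shifts so that recovery has no delay.

The results concern the encoding layer of a consensus algorithm. The lower bounds apply when an agent's inputs are arbitrary. They do not exclude a static consensus algorithm that plans its state changes ahead. Our encoders provide the private backup and do not themselves perform a consensus update.

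Section II gives preliminaries, and Section III formulates the problem. Section IV presents the encoders and the main results. Section V proves the lower bounds, Section VI gives examples, and Section VII concludes.

**Notations:** We write $[n]=\{1,\dots,n\}$ and $S+v=S\cup\{v\}$. The field with $q$ elements is $\mathbb F_q$, and entropies are taken to base $q$. A subscript $S$ restricts a vector to the coordinates in $S$. The set of nonzero coordinates of $c$ is $\operatorname{supp}c$, the $j$-th unit vector is $e_j$, and $\mathbf 1(\cdot)$ is an indicator. An *information set* of a subspace $C\subseteq\mathbb F_q^S$ is a set $J\subseteq S$ such that restriction to $J$ is a bijection from $C$ to $\mathbb F_q^J$.

## II. Preliminary

We consider one agent of the network and number its neighbors $1,\dots,n$. Throughout, $1\le p\le n-2$. For $p=n-1$, additive sharing works without a preload.

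### A. Power series as data streams

We represent a stream over a finite field $\mathbb F$ by a formal Laurent series in $z$. Let $\operatorname{ord}$ denote the lowest exponent, and let $\mathcal O=\mathbb F[[z]]$. A *uniform* element of $\mathcal O$ has independent uniform coefficients, so its law is invariant under translation by elements of $\mathcal O$.

Multiplication by $\lambda\in\mathcal O$ is causal: the coefficient of $z^t$ in $\lambda R$ depends only on the coefficients of $R$ up to $z^t$. If $\lambda\in z\mathcal O$, it depends only on those up to $z^{t-1}$.

A *shift key* is a series $\alpha z^{-g}$ with $\alpha\in\mathbb F\setminus\{0\}$ and an integer $g\ge0$. Distinct shift keys satisfy
$$
\operatorname{ord}(s-s')=\min\{\operatorname{ord}s,\operatorname{ord}s'\}\le 0. \tag{1}
$$

### B. Secret sharing schemes

Shamir's scheme evaluates a random polynomial of degree at most $p$, whose constant term is the secret, at $n$ distinct nonzero keys. It needs a field with more than $n$ elements.

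Every perfect scheme for one bit with privacy against $p$ parties and recovery by any $p+1$ has a share that takes at least $\max\{n-p+1,\ p+2\}$ values [7], [8]. We use this result only for comparison.

## III. Problem Formulation

### A. Privacy degree

In round $t=0,1,\dots$, the agent receives an input $u(t)\in\mathbb F_q$. We identify its state with the record $x(t)=(u(0),\dots,u(t-1))$. Rebuilding this record in every round is equivalent to rebuilding, for example, the running sum of the inputs in every round.

An *encoder with preload $B$* draws a private random seed $\omega$, independent of the inputs. Before round $0$, it sends each neighbor $j$ a word $W_j(0)\in\mathbb F_q^B$ that depends only on $\omega$. In round $t$, it sends one symbol $r_j(t)\in\mathbb F_q$ that depends on $\omega$ and $u(0),\dots,u(t)$. The *log* of neighbor $j$ is
$$
W_j(t)=\big(W_j(0),r_j(0),\dots,r_j(t-1)\big)\in\mathbb F_q^{B+t}.
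$$

The encoder is *linear* if $\omega$ is a sequence of independent uniform symbols and every transmitted symbol is an $\mathbb F_q$-linear form in finitely many seed symbols and inputs. The coefficients may vary arbitrarily with the neighbor and the round.

**Definition 1 (Exact privacy degree).** An encoder has exact privacy degree $p$ if, for every $t$,

1. for $|S|\le p$, the law of $W_S(t)$ is the same for all input sequences, and
2. for $|I|=p+1$, a function of $W_I(t)$ equals $x(t)$ with probability one for every input sequence.

The definition in [1] uses the messages of a single round in both conditions. If recovery may use only those messages, Section II-B already excludes one-bit shares. We therefore let the neighbors use their logs, both to rebuild the state and to attack it.

### B. Problem of the minimal preload

**Problem 1.** Find the least preload $B_q(n,p)$ of an encoder with exact privacy degree $p$, and the least preload $B_q^{\rm lin}(n,p)$ of a linear one.

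**Remark 1.** Feedback from the network is covered by this model. Consider any distributed algorithm in which an agent's outgoing messages have the lengths above and satisfy Definition 1 when the other agents' inputs are zero. Taking $\omega$ to be all the randomness in the network turns these messages into an encoder. The encoder is linear if the algorithm is.

## IV. Algorithms and Main Results

### A. Encoding functions

The first encoder keeps the encoding polynomial of [1] and changes its keys. Let $\mathbb F=\mathbb F_q$ and $h=\lfloor (n-2)/(q-1)\rfloor$. Since $(q-1)(h+1)\ge n-1$, there are distinct shift keys $s_1,\dots,s_{n-1}$ of order at least $-h$. Draw independent uniform $a_1,\dots,a_p\in\mathcal O$, and put
$$
U=\sum_{t\ge0}u(t)z^t,\qquad f(\theta)=U+\sum_{\ell=1}^p a_\ell\theta^\ell,
$$
$$
R_j=f(s_j)\quad (j<n),\qquad R_n=z^{-ph}a_p. \tag{2}
$$
The coefficients of the negative powers in $R_j$ form the preload of neighbor $j$. The coefficient of $z^t$, which involves no input other than $u(t)$, is sent in round $t$.

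**Lemma 1.** *The linear encoder (2) has exact privacy degree $p$ and preload at most $ph$.*

*Proof.* Each $R_j$ lies in $z^{-ph}\mathcal O$, which gives the preload.

Let $|I|=p+1$. If $n\notin I$, interpolation gives
$$
U=\sum_{j\in I}R_j\prod_{k\in I\setminus\{j\}}\frac{s_k}{s_k-s_j}.
$$
If $I=S+n$ with $|S|=p$, interpolating $f(\theta)-a_p\prod_{j\in S}(\theta-s_j)$ on $S$ gives
$$
U=\sum_{j\in S}R_j\prod_{k\in S\setminus\{j\}}\frac{s_k}{s_k-s_j}+R_n\,z^{ph}\prod_{j\in S}(-s_j).
$$
By (1) and $\operatorname{ord}s_j\ge-h$, all the weights belong to $\mathcal O$. Hence $u(t)$ is recovered in round $t$.

For $|S|\le p$, put $P(\theta)=\prod_{j\in S\setminus\{n\}}(1-\theta/s_j)\in\mathcal O[\theta]$. Its degree is at most $p$, and at most $p-1$ if $n\in S$. Thus $f-UP$ gives the same shares to $S$ as $f$. Its constant term is zero, and its other coefficients are independent and uniform. The law of these shares therefore does not depend on $U$. ∎

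### B. Staggered encoding

For large $p$, it is cheaper to use an extension field and let some neighbors run ahead of others. Let $m=\lceil\log_q(2p+1)\rceil$, $Q=q^m$ and $\mathbb F=\mathbb F_Q$. Using a basis of $\mathbb F_Q$ over $\mathbb F_q$, regard successive blocks of $m$ inputs as the coefficients of $U\in\mathcal O$.

For $j\in[n]$, choose distinct shift keys $s_j$ of order $-g_j$, and leads $\tau_j$, where
$$
g_j=\Big\lfloor\frac{j-1}{Q-1}\Big\rfloor,\qquad \tau_j=\min\{j-1,\ n-p\}.
$$
Let $f$ have degree at most $p-1$ and independent uniform coefficients in $\mathcal O$. Put
$$
Y_j=z^{-\tau_j}f(s_j),\qquad R_j=U+Y_j. \tag{3}
$$
The negative powers again form the preload. The other coefficients are sent one $\mathbb F_q$-coordinate per round, so each message is the current input plus one coordinate of $Y_j$.

**Lemma 2.** *The linear encoder (3) has exact privacy degree $p$ and preload at most $2m(n-p)$.*

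*Proof.* The preload is at most $m(\tau_n+(p-1)g_n)$. If $n\le2p$, then $g_n=0$. Otherwise $(p-1)g_n\le n/2\le n-p$. This gives the stated length.

For $|S|=p$ and $k\in S$, let
$$
L_k(\theta)=\prod_{i\in S\setminus\{k\}}\frac{\theta-s_i}{s_k-s_i}.
$$
By (1), $L_k\in\mathcal O[\theta]$. Hence $\tilde f=f+U\sum_{k\in S}z^{\tau_k}L_k$ has the same law as $f$. Since $R_j=z^{-\tau_j}\tilde f(s_j)$ for $j\in S$, privacy follows.

For $|I|=p+1$, let $j=\min I$ and $S=I\setminus\{j\}$. As $j\le n-p$, we have $\tau_k>\tau_j$ for all $k\in S$. Also $g_j\le g_i$ for $i\in S$, so (1) gives $L_k(s_j)\in\mathcal O$. Therefore the weights in
$$
Y_j=\sum_{k\in S}z^{\tau_k-\tau_j}L_k(s_j)\,(R_k-U)
$$
belong to $z\mathcal O$. Once the earlier input blocks have been rebuilt, the neighbors in $I$ know the next coefficient of $Y_j$ before its block starts. They recover each input of that block from the message to $j$ as it arrives. Induction on the blocks completes the proof. ∎

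### C. Main results

**Theorem 1 (Linear encoders).** *For every prime power $q$ and $1\le p\le n-2$,*
$$
\Big\lfloor\frac{n-p-1}{q-1}\Big\rfloor\le B_q^{\rm lin}(n,p)\le
\min\Big\{p\Big\lfloor\frac{n-2}{q-1}\Big\rfloor,\ 2(n-p)\lceil\log_q(2p+1)\rceil\Big\}.
$$
*In particular, $B_q^{\rm lin}(n,1)=\lfloor (n-2)/(q-1)\rfloor$.*

The number $n-p-1$ counts the neighbors that may fail together with the agent without preventing its recovery. A binary linear encoder thus needs at least one preloaded bit for each such failure.

**Theorem 2 (General encoders).** *For $n\ge3$,*
$$
n-1-\log_2\big(n(n-1)\big)\le B_2(n,1)\le n-2 .
$$

Both lower bounds use that the encoder runs indefinitely. The next statement, proved in the Appendix, gives a bound for runs of polynomial length.

**Proposition 1.** *Let $q=2$ and $p=1$. A linear encoder that satisfies Definition 1 for all $t\le n^5$ has preload at least $\frac29\lfloor n/6\rfloor$.*

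**Remark 2.** Standard block sharing removes the large preload if the model is relaxed. Let $\ell=\lceil\log_q(n+1)\rceil$.

- If recovery may lag by $2\ell-1$ rounds, no preload is needed. Each block of $\ell$ inputs is shared over $\mathbb F_{q^\ell}$ during the next block.
- If two symbols may be sent per round, a preload of $\ell$ symbols suffices. One symbol carries the input plus a one-time pad. The other carries part of a Shamir share of the next block of pads.

## V. Lower Bound Analysis

Fix an encoder with exact privacy degree $p$ and preload $B$, and take the inputs independent and uniform. For $v\notin S$, let $\sigma_{v,S}(t)$ be the number of values of $W_v(t)$ that have positive probability given $W_S(t)$ and $x(t)$.

**Lemma 3.** *For every $t$:*

1. *$H(W_S(t))\ge|S|\,t$ if $|S|\le p+1$;*
2. *$H(W_S(t)\mid x(t))\ge pt$ if $|S|\ge p$;*
3. *$\mathbb E\,\sigma_{v,S}(t)\le q^B$ if $|S|=p$.*

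*Proof.* As in [6], for $|I|=p+1$ and $j\in I$,
$$
H(W_j(t)\mid W_{I\setminus\{j\}}(t))\ge H(x(t)\mid W_{I\setminus\{j\}}(t))=t .
$$
The chain rule gives the first claim. The second follows because any $p$ logs are independent of $x(t)$.

For the third, fix $W_S(t)$. The sets of possible values of $W_v(t)$ belonging to different states are disjoint subsets of $\mathbb F_q^{B+t}$. The $q^t$ states remain equally likely, so the mean size of these sets is at most $q^B$. ∎

Both proofs below show that, in a suitable late round, one log must take many values given $p$ other logs and the state.

### A. Case of linear encoders

Set the inputs before round $t$ to zero. Then $W_j(t)$ is a linear function of the seed, and
$$
r_j(t)=y_j(\omega)+\varepsilon_j u(t)
$$
for a linear form $y_j$ and a scalar $\varepsilon_j$. Define
$$
K_S=\{\omega: W_S(t)=0\},\qquad C_S=y_S(K_S)\subseteq\mathbb F_q^S .
$$
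The space $C_S$ describes the randomness in the current messages that is new to the group $S$.

**Lemma 4.** *In every round, $\varepsilon_S-c$ has at most $p$ zero coordinates for every $c\in C_S$, and $\dim C_S\le p$. In all sufficiently late rounds, $\dim C_S=p$ whenever $|S|\ge p$.*

*Proof.* Choose $\omega\in K_S$ with $y_S(\omega)=-c$, and let $u(t)=1$. If $\varepsilon_S-c$ had $p+1$ zeros, the corresponding logs would vanish. They also vanish for the zero seed and zero inputs, which contradicts recovery. If $\dim C_S>p$, some $c\in C_S$ agrees with $\varepsilon$ on $p+1$ coordinates, which has just been excluded.

The codimension of $K_S$ equals $H(W_S(t)\mid x(t))$, and it grows by $\dim C_S$ in round $t$. For $|S|\ge p$, the integer $\operatorname{codim}K_S-pt$ is therefore nonincreasing. It is nonnegative by Lemma 3, so it is eventually constant. ∎

Fix such a late round.

**Lemma 5.** *There are $S_0\subseteq[n]$ with $|S_0|\ge n-q$ and $v\notin S_0$ such that $e_v\in C_{S+v}$ for all $S\subseteq S_0$.*

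*Proof.* Let $J+v$ be an information set of $C_{[n]}$, with $|J|=p-1$. Take $c\in C_{[n]}$ with $c_J=0$ and $c_v=1$. Subtract a word of $C_{[n]}$ from $\varepsilon$ to obtain $\varepsilon'$ with $\varepsilon'_J=0$.

For each $\lambda\in\mathbb F_q$, the vector $\varepsilon'-\lambda c$ vanishes on $J$, so by Lemma 4 it has at most one other zero. Thus $j\mapsto\varepsilon'_j/c_j$ is injective on $\operatorname{supp}c$, and $|\operatorname{supp}c|\le q$.

Put $S_0=[n]\setminus\operatorname{supp}c$. For $S\subseteq S_0$, the restriction of $c$ to $S+v$ is $e_v$. It belongs to $C_{S+v}$ because $K_{[n]}\subseteq K_{S+v}$. ∎

For $S\subseteq S_0$ with $|S|\ge p$, put
$$
D_S=y_S(K_{S+v})\subseteq C_S,\qquad \delta(S)=\dim W_v(K_S).
$$
Here $W_v(K_S)$ is the image of $K_S$ under $W_v(t)$. Lemma 5 gives $C_{S+v}=D_S\oplus\operatorname{span}(e_v)$. Hence
$$
\dim D_S=p-1,\qquad \dim C_S=p. \tag{4}
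$$
In particular, $K_{S+v}\ne K_S$, so $\delta(S)\ge1$. Shrinking $S$ can only increase $\delta(S)$, and $\sigma_{v,S}=q^{\delta(S)}$ when $|S|=p$. Lemma 3 therefore gives
$$
1\le\delta(S)\le B. \tag{5}
$$

**Proposition 2.** *If $S\subseteq S_0$ and $|S|\ge p+q-1$, there is $S'\subseteq S$ with $|S'|\ge|S|-(q-1)$ and $\delta(S')\ge\delta(S)+1$.*

*Proof.* Let $J$ be an information set of $D_S$. By (4), there is $c\in C_S\setminus D_S$ with $c_J=0$.

The set $J+v$ is an information set of $C_{S+v}$. Subtract a word of $C_{S+v}$ from $\varepsilon_{S+v}$ to obtain a vector $\varepsilon'$ that vanishes on these $p$ coordinates. By Lemma 4, it has no other zero.

For each $\lambda$, the vector $\varepsilon'_S-\lambda c$ lies in $\varepsilon_S+C_S$ and vanishes on $J$, so it has at most one further zero. Thus $j\mapsto\varepsilon'_j/c_j$ maps $\operatorname{supp}c$ injectively into $\mathbb F_q\setminus\{0\}$. The set $S'=S\setminus\operatorname{supp}c$ has the required size, and $|S'|\ge p$.

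Suppose that $\delta(S')=\delta(S)$. Then $W_v(K_{S'})=W_v(K_S)$, so $K_{S'}=K_S+K_{S'+v}$. Applying $y_{S'}$ gives
$$
C_{S'}=y_{S'}(K_S)+D_{S'}.
$$
Now $C_S=D_S+\operatorname{span}(c)$, and $c$ vanishes on $S'$. Therefore
$$
y_{S'}(K_S)=y_{S'}(K_{S+v})\subseteq D_{S'}.
$$
It follows that $C_{S'}=D_{S'}$, contrary to (4). ∎

***Proof of Theorem 1.*** The upper bounds are Lemmas 1 and 2. For the lower bound, let $k=\lfloor(n-p-1)/(q-1)\rfloor$ and assume $k\ge1$. Then
$$
|S_0|\ge n-q\ge p+(k-1)(q-1),
$$
so Proposition 2 can be applied $k-1$ times, starting from $S_0$. By (5), the final set $S$ satisfies $k\le\delta(S)\le B$. ∎

### B. Case of general encoders

Let $q=2$ and $p=1$. We first show that in suitable late rounds the neighbors can be ranked by how far ahead they are. The ranking may now depend on the seed, so we must also show that it does not reveal the information being counted.

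In round $t$, abbreviate
$$
W_j=W_j(t),\quad r_j=r_j(t),\quad u=u(t),\quad X=x(t+1),\quad y_j=r_j+u .
$$
All these variables take finitely many values, and we ignore outcomes of probability zero. Limits are taken as $t\to\infty$ with $n$ and $B$ fixed.

Call a pair $I$ *good* if every value of $r_I$ has conditional probability less than $1/2$ given $W_I$. Lemma 3 and the chain rule give
$$
2t\le H(W_I(t))\le 2B+\sum_{s<t}H(r_I(s)\mid W_I(s)).
$$
Each summand is at most $2$, so $H(r_I\mid W_I)\to2$. A law on four points with an atom of mass at least $1/2$ has entropy at most $1+\frac12\log_2 3<2$. Hence all pairs are good with probability tending to one.

Given $W_I$, the input $u$ is uniform and is a function of $r_I$. For a good pair, this function must take each value at two points. Every balanced Boolean function of two bits is affine, so
$$
u=\kappa_I+\sum_{j\in A_I}r_j, \tag{6}
$$
where the bit $\kappa_I$ and the nonempty set $A_I\subseteq I$ depend only on $W_I$. For a pair that is not good, set $A_I=I$.

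We say that $k$ is *ahead of* $j$ if $A_{\{j,k\}}=\{j\}$. In that case,
$$
y_j=\kappa_{\{j,k\}}\quad\text{is determined by }(W_j,W_k). \tag{7}
$$
For $j\in S$, let $E_{j,S}$ be the event that no member of $S$ is ahead of $j$.

**Lemma 6.** *Along some sequence of rounds, the following statements hold.*

1. *For all $j\in S\subseteq[n]$, $\ \mathbb E\big|\mathbb E[(-1)^{y_j}\mathbf 1(E_{j,S})\mid W_S,X]\big|\to0$.*
2. *On an event $\mathcal R$ of probability tending to one, there are unique $j_1,\dots,j_{n-2}$ such that the neighbors ahead of $j_k$ are exactly those outside the $k$-element set $T_k=\{j_1,\dots,j_k\}$.*

*Proof.* For nonempty $S$, let
$$
\Gamma_S=\Big\{c\in\mathbb F_2^S:\ \sum_{j\in A_I}c_j=0\text{ for all pairs }I\subseteq S\Big\}.
$$
Every two coordinates satisfy a nontrivial linear relation, so $\dim\Gamma_S\le1$. When all pairs in $S$ are good, (6) confines $r_S$, given $(W_S,X)$, to a coset of $\Gamma_S$. Hence
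$$
H(r_S\mid W_S,X)\le1+o(1).
$$
Future inputs are independent of the past, so Lemma 3 and the chain rule give
$$
t\le H(W_S(t)\mid x(t))\le nB+\sum_{s<t}H\big(r_S(s)\mid W_S(s),x(s+1)\big).
$$
Summing over the nonempty sets $S$, we find a sequence of rounds along which $H(r_S\mid W_S,X)\to1$ for all of them simultaneously. Along this sequence, $\Gamma_S\ne\{0\}$ with probability tending to one. Moreover, the conditional probabilities of the two points of the coset tend to $1/2$ in probability.

Let $c$ be the nonzero word of $\Gamma_S$. If some member of $S$ is ahead of $j$, then $c_j=0$. Conversely, $c_j=0$ and $c_k=1$ force $A_{\{j,k\}}=\{j\}$. Thus $E_{j,S}$ holds exactly when $c_j=1$, in which case $y_j$ takes opposite values at the two points of the coset. This proves the first claim.

Let $\mathcal R$ be the event that all pairs are good and all $\Gamma_S$ are nonzero. On $\mathcal R$, partition $[n]$ into layers by repeatedly removing from the remaining set $S$ the support of the nonzero word of $\Gamma_S$. Each layer is ahead of all later layers, and $A_I=I$ for pairs within a layer.

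Given all logs, both values of $u$ are possible. By (6), the difference $\varepsilon$ of two corresponding message vectors satisfies $\sum_{j\in A_I}\varepsilon_j=1$ for all pairs $I$. Thus $\varepsilon_j=1$ outside the first layer, and the entries of $\varepsilon$ within a layer are distinct. The first layer has at most two members and every other layer has one. Listing the neighbors from the last layer upward proves the second claim. ∎

From now on we use only these rounds. For $1\le k\le n-2$, partition $\mathcal R$ into *cells of level $k$* by fixing $(j_k,T_k,W_{T_k},X)$. Since $W_{T_k}$ determines the ranking inside $T_k$, each level refines the preceding one. By (7), $y_{j_k}$ is constant on every cell of level $k+1$.

**Lemma 7.** *For each level $k$,*
$$
\eta_k:=\sum_{G}\big|\mathbb P(G,\ y_{j_k}=0)-\mathbb P(G,\ y_{j_k}=1)\big|\to0,
$$
*where the sum runs over the cells of that level.*

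*Proof.* For $j\in T$, let $F_{j,T}$ be the event that the neighbors ahead of $j$ are exactly those outside $T$. By inclusion and exclusion,
$$
\mathbf 1(F_{j,T})=\sum_{S\supseteq T}(-1)^{|S\setminus T|}\,\mathbf 1(E_{j,S}).
$$
Lemma 6 and the tower property give
$$
\mathbb E\big|\mathbb E[(-1)^{y_j}\mathbf 1(F_{j,T})\mid W_T,X]\big|\to0 .
$$
Replacing $F_{j,T}$ by $F_{j,T}\cap\mathcal R$ changes this expression by at most $1-\mathbb P(\mathcal R)$. After this replacement, its sum over $|T|=k$ and $j\in T$ is $\eta_k$. ∎

***Proof of Theorem 2.*** The upper bound is Lemma 1. For a cell $G$ of level $k$, put
$$
N(G)=\sum_{v\notin T_k}\#\{\text{values of }W_v\text{ on }G\}.
$$
Call $G$ *large* if $N(G)\ge2^{n-k}$, and let $\pi_k$ be the total probability of the other cells of level $k$. We show by downward induction that $\pi_k\to0$.

On $G$, the log $W_{j_k}$ is fixed, and every $v\notin T_k$ is ahead of $j_k$. By (7), $W_v$ takes disjoint sets of values on the two halves $G\cap\{y_{j_k}=0\}$ and $G\cap\{y_{j_k}=1\}$.

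For $k=n-2$, a cell with two nonempty halves therefore has $N(G)\ge4$. Hence $\pi_{n-2}\le\eta_{n-2}$.

For $k<n-2$, suppose that the two halves contain large cells $G_0$ and $G_1$ of level $k+1$. Then
$$
N(G)\ge N(G_0)+N(G_1)\ge2^{n-k}.
$$
A cell that is not large thus has a half containing no large cell of level $k+1$. Its probability is at most twice that of this half plus its term in $\eta_k$. This gives $\pi_k\le2\pi_{k+1}+\eta_k$, and Lemma 7 completes the induction.

For $k=1$, we conclude that, with probability tending to one,
$$
\sum_{j}\sum_{v\ne j}\sigma_{v,\{j\}}(t)\ge2^{n-1}.
$$
Taking expectations and applying Lemma 3 yields $n(n-1)2^B\ge2^{n-1}$. ∎

## VI. Examples

### A. Example with four neighbors

Let $q=2$, $p=1$ and $n=4$, and let $k_0,k_1,\dots$ be independent uniform bits. With keys $1,z^{-1},z^{-2}$, encoder (2) sends the following.

| Neighbor | Preload | Bit in round $t$ |
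|---|---|---|
| 1 | none | $u(t)+k_t$ |
| 2 | $k_0$ | $u(t)+k_{t+1}$ |
| 3 | $k_0,k_1$ | $u(t)+k_{t+2}$ |
| 4 | $k_0,k_1$ | $k_{t+2}$ |

Each log is a uniform bit string. Neighbors 1 and 3, for instance, obtain $u(0)$ and $u(1)$ using the preload, and then compute
$$
u(t)=r_1(t)+r_3(t-2)+u(t-2).
$$
By Theorem 1, no linear encoder works with a preload of one bit.

### B. Example with one hundred neighbors

Let $q=2$, $p=1$ and $n=100$. The bound of Section II-B, applied to the logs after one round, gives $B\ge6$. Theorem 2 gives $B\ge86$ for every encoder, and the optimum for linear encoders is $98$. With a second bit per round, a preload of $7$ bits suffices.

## VII. Conclusion and Future Work

An exact privacy degree can be maintained for an arbitrary bit stream with one bit per link and round. For linear encoders that run indefinitely, the required preload is at least $n-p-1$ bits. This is exact for $p=1$ and tight within a factor $O(\log(p+1))$ in general. For $p=1$, nonlinear encoders need the same preload up to a logarithmic term.

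We have not closed the logarithmic gap for growing $p$, and we have not extended Theorem 2 to $p\ge2$, where a balanced recovery function need not be affine. It also remains open whether an average rate strictly between one and two bits per round permits a preload that is polylogarithmic in $n$.

## Appendix: Proof of Proposition 1

We use the notation of Section V-A. Assume $n\ge6$ and $B<n$, since otherwise there is nothing to prove. Put $L=\lfloor n/6\rfloor$.

*A window of ordered rounds.* By the proof of Lemma 4, each set with $1\le|S|\le3$ has $\dim C_S=0$ in at most $3B$ of the first $n^5$ rounds. There are at most $n^3/3$ such sets. As $(Bn^3+1)L\le n^5$, there are consecutive rounds $t_0,\dots,t_0+L-1$ in which all these spaces have dimension one.

In each round, at most one neighbor has $\varepsilon_j=0$. Discard every neighbor for which this happens in the window. There remain $n'\ge n-L$ neighbors.

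For a remaining pair, Lemma 4 excludes $(1,1)$ from $C_{\{j,k\}}$. This space is therefore spanned by a unit vector, and we say that $k$ is ahead of $j$ if that vector is $e_k$. The nonzero word of a triple restricts to a word of each of its pairs. It is thus a unit vector $e_k$, and $k$ is ahead of the other two. Hence the remaining neighbors are linearly ordered in each round of the window.

Let $V_S(t)$ be the span of the linear forms in $W_S(t)$ when all inputs are zero. For a set $S$ of at most three remaining neighbors and $j\in S$, we have shown that
$$
y_j(t)\notin V_S(t)\quad\Longleftrightarrow\quad j\text{ is ahead of all other members of }S. \tag{8}
$$

*One step backward.* Suppose that a form $\psi$ belongs to $V_{\{j,v\}}(t+1)$ for all $v$ in a set $P$ of remaining neighbors other than $j$. We claim that, for some $\mu\in\mathbb F_2$, the form $\psi+\mu y_j(t)$ belongs to $V_{\{j,v\}}(t)$ for all but at most one $v\in P$.

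If $v$ is behind $j$, then $\psi\equiv\mu_v y_j(t)$ modulo $V_{\{j,v\}}(t)$. Applying (8) to $j$ and two such neighbors shows that all these $\mu_v$ agree. Let $\mu$ be their common value, or zero if there are none.

If $v$ is ahead of $j$, then $y_j(t)\in V_{\{j,v\}}(t)$, and $\psi\equiv\mu_v y_v(t)$ modulo this space. Suppose that some $v'\in P$ lies between $j$ and $v$. By (8),
$$
\psi\in V_{\{j,v'\}}(t+1)\subseteq V_{\{j,v,v'\}}(t),\qquad y_v(t)\notin V_{\{j,v,v'\}}(t),
$$
so $\mu_v=0$. Only the nearest member of $P$ ahead of $j$ can be an exception, which proves the claim.

*Counting.* If $k$ neighbors are ahead of $j$ in round $t_0+\tau$, then $y_j(t_0+\tau)\in V_{\{j,v\}}(t_0+\tau)$ for $k$ values of $v$. Applying the claim $\tau$ times gives a form $\psi_{j,\tau}$ that belongs to $V_{\{j,v\}}(t_0)$ for at least $k-\tau$ values of $v$.

This form is $y_j(t_0+\tau)$ plus a combination of earlier forms $y_j(t)$ from the window. By (8) with $S=\{j\}$, the forms $\psi_{j,0},\dots,\psi_{j,L-1}$ are independent modulo $V_{\{j\}}(t_0)$. Lemma 3 gives $\dim V_{\{j,v\}}(t_0)-\dim V_{\{j\}}(t_0)\le B$, so at most $B$ of them belong to any one $V_{\{j,v\}}(t_0)$. Summing over $j$ and $v$, we obtain
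$$
n^2B\ge\sum_{\tau=0}^{L-1}\sum_{k=0}^{n'-1}\max\{k-\tau,0\}\ge L\binom{n-2L+1}{2}\ge\frac{2}{9}Ln^2 .\qquad∎
$$
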